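\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for\\ Stochastic Linearized Bregman Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two convergence theorems of Bungert, Roith, Tenbrinck, and Burger for stochastic linearized Bregman iterations.
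These concern strongly convex losses on a Hilbert space and arbitrary proper, convex, lower semicontinuous regularizers.
Both theorems follow, with their original constants, from one scalar inequality that is quadratic in the length of a step.
The argument needs no estimate for the decay of the loss, no convex conjugates, and no continuity of the proximal operator.
It also shows that the theorem on norm convergence holds without monotonicity or square-summability of the step sizes.
As a complement, we prove that for square-summable step sizes the whole sequence converges in the Bregman distance, which the original analysis obtained from plain strong convexity only for the $\ell_1$-norm in finite dimensions.
\end{abstract}

\noindent\textbf{Keywords:} Bregman Iterations, Mirror Descent, Stochastic Optimization, Sparsity

\section{Introduction}

Linearized Bregman iterations take gradient steps in a subgradient variable and obtain the parameters from it through a proximal operator.
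For the $\ell_1$-norm this operator is soft thresholding, so a parameter stays zero until enough gradient has accumulated in its coordinate.
The method comes from compressed sensing \citep{yin2008}, and \citet{bungert2022} turned its stochastic version, \emph{LinBreg}, into a training algorithm for sparse neural networks.

Their main theoretical result is that LinBreg converges for strongly convex losses, in any dimension and however non-smooth the regularizer is.
It consists of two theorems, one on convergence in norm and one on convergence in the Bregman distance.
The original proofs start from two different identities.
The first proof also relies on a theorem about the decay of the loss and on a summability result derived from it.
In this paper we replace these arguments by a single one.

Our \textbf{main contributions} are as follows:
\begin{itemize}
\item We deduce all assertions of both theorems from one elementary lemma.
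\item We obtain the first theorem under weaker conditions on the step sizes.
\item By a separate short argument, we pass from a subsequence to the whole sequence for every admissible regularizer.
\end{itemize}

Section~\ref{sec:nutshell} describes the idea, Section~\ref{sec:related} compares it with earlier proofs, and Section~\ref{sec:prelim} recalls the convex analysis we use.
The results are stated in Section~\ref{sec:analysis}.
Appendix~\ref{app:main} proves the two theorems, and Appendix~\ref{app:more} proves the complements.

\subsection{The Proof in a Nutshell}\label{sec:nutshell}

Let $d_k$ be the expected Bregman distance between the minimizer and the $k$-th iterate.
Let $r_k$ and $s_k$ be the error and the length of the next step, both in the root mean square sense, and let $a_k$ be the expected inner product of the gradient with the error.
With the constants of Section~\ref{sec:analysis}, a step of size $\tau$ satisfies
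\begin{align*}
d_{k+1}-d_k+\tau a_k\leq \tau(\sigma+Lr_k)s_k-\frac{s_k^2}{2\delta}.
\end{align*}
From here on the proof involves only real numbers.
Keeping $s_k$ and using $r^2-rt+t^2\geq\frac14(r+t)^2$ gives the decay estimate of the first theorem.
Maximizing over $s_k$ gives a bound from which the convergent subsequence and the second theorem follow.

\subsection{Related Work}\label{sec:related}

\paragraph{The Original Proof}
For convergence in norm, \citet{bungert2022} apply strong convexity at the new iterate.
Their estimate has $s_k^2$ on the right hand side, so they must show $\sum_k s_k^2<\infty$.
This takes the loss as a second Lyapunov function, the descent lemma, and a weighted summation that needs monotone step sizes.
For convergence in the Bregman distance they use another identity and the non-expansiveness of the proximal operator.
We apply strong convexity at the old iterate and need none of these steps.
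Our last step for the second theorem, subtracting a constant from a scalar recursion, condenses their argument, which they attribute to \citet{turinici2021}.

\paragraph{Mirror Descent}
Our starting inequality \eqref{eq:pathwise} is classical.
It comes from the three-point identity of \citet{chen1993} and underlies the analysis of mirror descent by \citet{beck2003} and \citet{nemirovski2009}; see also \citet[Lemma~1]{dorazio2021}.
Extracting a convergent subsequence from a drift inequality is standard as well, cf.\ \citet{robbins1971}.
What we add is the observation that this one inequality carries both theorems, including the decay estimate at the new iterate with its exact constants.

The closest earlier counterpart of the second theorem that we know is due to \citet{lei2020}.
They treat differentiable mirror maps in finite dimensions and argue through the duality of strong convexity and smoothness.
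\citet{zhou2020} prove almost sure convergence in finite dimensions under a reciprocity condition, which makes norm convergence imply convergence of the Bregman-type distance.
Corollary~\ref{cor:whole} needs no such condition.

\paragraph{Non-smooth Regularizers}
\citet{lei2018} analyze the randomized sparse Kaczmarz method with diminishing step sizes.
\citet{jin2022} prove convergence in the expected Bregman distance for consistent linear systems in Banach spaces.
The proof of Corollary~\ref{cor:whole} borrows a device which they use and which is familiar from Landweber-type methods: one looks at an index where the residual is no larger than before.
\citet{lunk2026} study a multilevel variant of LinBreg under a Polyak--\L ojasiewicz-type condition.
We are not aware of an earlier simplification of the two theorems in their full generality.

\subsection{Preliminaries on Convex Analysis}\label{sec:prelim}

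Let $\Theta\neq\{0\}$ be a real Hilbert space, let $J:\Theta\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and fix $\delta>0$.
We write $p\in\partial J(\theta)$ if $J(\tilde\theta)\geq J(\theta)+\langle p,\tilde\theta-\theta\rangle$ for all $\tilde\theta\in\Theta$.
The function $\frac12\norm{\cdot-z}^2+\delta J$ has a unique minimizer $\prox_{\delta J}(z)$, and its optimality condition reads \citep{bauschke2011}
\begin{align}\label{eq:prox}
\theta=\prox_{\delta J}(\delta v)\quad\Longleftrightarrow\quad p:=v-\tfrac1\delta\theta\in\partial J(\theta).
\end{align}
The Bregman distance of $J_\delta:=J+\frac1{2\delta}\norm{\cdot}^2$ is
\begin{align*}
D^v_{J_\delta}(\tilde\theta,\theta):=J_\delta(\tilde\theta)-J_\delta(\theta)-\langle v,\tilde\theta-\theta\rangle .
\end{align*}
For $\theta$, $v$, and $p$ as in \eqref{eq:prox}, expanding the squares gives
\begin{align}\label{eq:lower}
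D^v_{J_\delta}(\tilde\theta,\theta)
=J(\tilde\theta)-J(\theta)-\langle p,\tilde\theta-\theta\rangle+\frac{1}{2\delta}\norm{\tilde\theta-\theta}^2
\geq\frac{1}{2\delta}\norm{\tilde\theta-\theta}^2 .
\end{align}
In particular, $v\in\partial J_\delta(\theta)$.

\section{Analysis of the Stochastic Iteration}\label{sec:analysis}

We work in the setting of \citet{bungert2022} and defer the proofs to the appendix.
Let $\Loss:\Theta\to\R$ be a loss function and $(\Omega,F,\mathbb P)$ a probability space.
Let $g:\Theta\times\Omega\to\Theta$ be measurable with $\E[g(\theta;\omega)]=\nabla\Loss(\theta)$ for every $\theta$.
Given independent samples $\omega^{(k)}$ with law $\mathbb P$ and deterministic step sizes $\tau^{(k)}>0$, the iteration is
\begin{subequations}\label{eq:iteration}
\begin{align}
g^{(k)}&:=g(\theta^{(k)};\omega^{(k)}),\\
v^{(k+1)}&:=v^{(k)}-\tau^{(k)}g^{(k)},\\
\theta^{(k+1)}&:=\prox_{\delta J}(\delta v^{(k+1)}).
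\end{align}
\end{subequations}
It starts from a given pair with $v^{(0)}-\frac1\delta\theta^{(0)}\in\partial J(\theta^{(0)})$, so \eqref{eq:lower} applies to every iterate.

\begin{assumption}[Loss function]\label{ass:loss}
The loss $\Loss$ is non-negative and Fr\'echet differentiable, and $\nabla\Loss$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
For some $\sigma>0$ and all $\theta\in\Theta$ we have $\E\left[\norm{g(\theta;\omega)-\nabla\Loss(\theta)}^2\right]\leq\sigma^2$.
\end{assumption}

\begin{assumption}[Regularizer]\label{ass:reg}
The functional $J$ is proper, convex, and lower semicontinuous.
\end{assumption}

\subsection{Convergence of the Iterates}\label{sec:iterates}

Each of the two theorems has its own convexity hypothesis.

\begin{assumption}[Strong convexity]\label{ass:mu}
For some $\mu>0$ and all $\theta,\tilde\theta\in\Theta$,
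\begin{align*}
\Loss(\tilde\theta)\geq\Loss(\theta)+\langle\nabla\Loss(\theta),\tilde\theta-\theta\rangle+\frac\mu2\norm{\tilde\theta-\theta}^2.
\end{align*}
\end{assumption}

\begin{assumption}[Strong Bregman convexity]\label{ass:nu}
For some $\nu>0$, all $\theta,\tilde\theta\in\Theta$, and all $v\in\partial J_\delta(\theta)$,
\begin{align*}
\Loss(\tilde\theta)\geq\Loss(\theta)+\langle\nabla\Loss(\theta),\tilde\theta-\theta\rangle+\nu D^v_{J_\delta}(\tilde\theta,\theta).
\end{align*}
\end{assumption}

Assumption~\ref{ass:nu} at $\theta=\theta^{(0)}$ forces $J$ to be finite, and a finite, convex, lower semicontinuous function on $\Theta$ has a subgradient at every point \citep{bauschke2011}.
By \eqref{eq:lower} it therefore implies Assumption~\ref{ass:mu} with $\mu=\nu/\delta$.
When $\theta^*$ is the minimizer of $\Loss$, we write
\begin{align*}
d_k:=\E\left[D^{v^{(k)}}_{J_\delta}(\theta^*,\theta^{(k)})\right].
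\end{align*}

\begin{theorem}[Convergence in norm]\label{thm:norm}
Let Assumptions~\ref{ass:loss}--\ref{ass:mu} hold, and let
\begin{align*}
\tau^{(k)}\leq\frac{\mu}{2\delta L^2}\quad\text{for all }k,\qquad
\lim_{k\to\infty}\tau^{(k)}=0,\qquad
\sum_{k=0}^\infty\tau^{(k)}=\infty.
\end{align*}
Then $\Loss$ has exactly one minimizer $\theta^*$.
If $J(\theta^*)<\infty$, the iterates \eqref{eq:iteration} have these properties:
\begin{enumerate}
\item For every $k$,
\begin{align}\label{eq:decay}
d_{k+1}-d_k+\frac\mu4\tau^{(k)}\E\left[\norm{\theta^*-\theta^{(k+1)}}^2\right]
\leq\frac\sigma2\left((\tau^{(k)})^2+\E\left[\norm{\theta^{(k)}-\theta^{(k+1)}}^2\right]\right).
\end{align}
\item Along some subsequence, $\E\left[\norm{\theta^*-\theta^{(k_j)}}^2\right]\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence in the Bregman distance]\label{thm:bregman}
Let Assumptions~\ref{ass:loss}--\ref{ass:reg} and~\ref{ass:nu} hold.
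Then $\Loss$ has exactly one minimizer $\theta^*$.
If $J(\theta^*)<\infty$, the iterates \eqref{eq:iteration} have these properties:
\begin{enumerate}
\item For every $k$,
\begin{align}\label{eq:recursion}
d_{k+1}\leq\left[1-\tau^{(k)}\nu\left(1-\tau^{(k)}\frac{2\delta^2L^2}{\nu}\right)\right]d_k+\delta(\tau^{(k)})^2\sigma^2 .
\end{align}
\item Given $\eps>0$, every sufficiently small constant step size yields $\limsup_{k\to\infty}d_k\leq\eps$.
\item If $\tau^{(k)}\to0$ and $\sum_k\tau^{(k)}=\infty$, then $d_k\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statements]
These results contain the theorems of the same titles in \citet{bungert2022}.
There, Theorem~\ref{thm:norm} requires non-increasing and square-summable step sizes in place of $\tau^{(k)}\to0$.
Our proofs also cover a random initialization that is independent of the samples and has $d_0<\infty$.
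\end{remark}

\begin{remark}[Unbounded variance]
\citet{bungert2022} ask whether Assumption~\ref{ass:var} can be removed.
In the proofs of both theorems it is used only for the bound \eqref{eq:gbound}.
By the triangle inequality, that bound also holds if
\begin{align*}
\E\left[\norm{g(\theta^*;\omega)}^2\right]\leq\sigma^2,\qquad
\E\left[\norm{g(\theta;\omega)-g(\theta^*;\omega)}^2\right]\leq L^2\norm{\theta-\theta^*}^2\quad\forall\theta\in\Theta.
\end{align*}
Thus, for $L$-Lipschitz batch gradients, both theorems need the variance bound only at the minimizer.
Such conditions are well known for stochastic gradient descent \citep{bach2011} and for differentiable mirror maps \citep{lei2020}.
\end{remark}

\subsection{Complements}\label{sec:complements}

The two results of this section play no role in the proofs of the theorems.
The first extends a corollary which \citet{bungert2022} prove for the $\ell_1$-norm in finite dimensions.
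It does not require $J$ to have a subgradient at $\theta^*$.

\begin{corollary}[Convergence of the whole sequence]\label{cor:whole}
In the setting of Theorem~\ref{thm:norm}, let $J(\theta^*)<\infty$ and $\sum_k(\tau^{(k)})^2<\infty$.
Then $d_k\to0$, and hence $\E\left[\norm{\theta^*-\theta^{(k)}}^2\right]\to0$.
\end{corollary}

The second is the loss estimate on which the original proof rests.
We record it for completeness, with explicit constants; the argument is that of \citet{bungert2022}.
With $p^{(k)}:=v^{(k)}-\frac1\delta\theta^{(k)}$, the symmetric Bregman distance of $J$ between consecutive iterates is $D^{\mathrm{sym}}_k:=\langle p^{(k+1)}-p^{(k)},\theta^{(k+1)}-\theta^{(k)}\rangle\geq0$.

\begin{proposition}[Loss decay]\label{prop:loss}
Let Assumptions~\ref{ass:loss}--\ref{ass:reg} hold, let $c\in(0,1)$, and let $\tau:=\tau^{(k)}\leq\frac{2(1-c)}{\delta L}$. Then
\begin{align*}
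\E\left[\Loss(\theta^{(k+1)})+\frac1\tau D^{\mathrm{sym}}_k+\frac{c}{2\delta\tau}\norm{\theta^{(k+1)}-\theta^{(k)}}^2\right]
\leq\E\left[\Loss(\theta^{(k)})\right]+\frac{\tau\delta\sigma^2}{2c}.
\end{align*}
\end{proposition}

\begin{remark}[The endpoint]
The original statement of this estimate admits $\tau=\frac{2}{\delta L}$, whereas its proof uses a strict inequality.
The endpoint has to be excluded.
Take $\Theta=\R$, $J=0$, $\delta=1$, $\Loss(\theta)=\theta^2/2$, $\tau=2$, and $g(\theta;\omega)=\theta\pm\sigma$ with a fair random sign.
Then the expected loss grows by $2\sigma^2$ per step and $\E[|\theta^{(k+1)}-\theta^{(k)}|^2]\to\infty$, so no positive constants work for all $k$.
\end{remark}

\section{Conclusion}

Both convergence theorems for LinBreg follow from the basic inequality of mirror descent once it is written in terms of root mean square lengths.
This shortens the proof and weakens the conditions on the step sizes and the noise.
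Our argument does not settle whether Corollary~\ref{cor:whole} holds without square-summability, and it does not cover the variants of LinBreg based on momentum or Adam.

\appendix
\section*{Appendix}

We write $\norm{X}_{L^2}:=(\E[\norm{X}^2])^{1/2}$ and $D_k(\theta):=D^{v^{(k)}}_{J_\delta}(\theta,\theta^{(k)})$.
Within a single step we abbreviate $\tau:=\tau^{(k)}$ and $\Delta:=\theta^{(k+1)}-\theta^{(k)}$.

\section{Proofs from Section~\ref{sec:iterates}}\label{app:main}

We first recall the standard consequences of Assumption~\ref{ass:mu}, which holds in both theorems.
Applied at the midpoint of $\theta$ and $\tilde\theta$, it gives $\frac\mu4\norm{\tilde\theta-\theta}^2\leq\Loss(\tilde\theta)+\Loss(\theta)-2\inf\Loss$.
Hence minimizing sequences are Cauchy, there is a unique minimizer $\theta^*$, and $\nabla\Loss(\theta^*)=0$.
Adding the assumption for the pairs $(\theta,\theta^*)$ and $(\theta^*,\theta)$ gives
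\begin{align}\label{eq:monotone}
\mu\norm{\theta-\theta^*}^2\leq\langle\nabla\Loss(\theta),\theta-\theta^*\rangle,
\end{align}
and in particular $\mu\leq L$. We set
\begin{align*}
r_k:=\norm{\theta^{(k)}-\theta^*}_{L^2},\qquad
s_k:=\norm{\Delta}_{L^2},\qquad
a_k:=\E\left[\langle\nabla\Loss(\theta^{(k)}),\theta^{(k)}-\theta^*\rangle\right],
\end{align*}
and note that $r_k^2\leq2\delta d_k$ by \eqref{eq:lower}.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:loss}--\ref{ass:mu} hold and let $J(\theta^*)<\infty$.
Then $d_k$, $r_k$, $s_k$, and $a_k$ are finite for every $k$, and
\begin{align}
d_{k+1}-d_k+\tau a_k
&\leq\tau(\sigma+Lr_k)s_k-\frac{s_k^2}{2\delta}\label{eq:key}\\
&\leq\delta\tau^2(\sigma^2+L^2r_k^2).\label{eq:keymax}
\end{align}
\end{lemma}

\begin{proof}
On $\dom(J)$ the function $D_{k+1}-D_k$ is affine with slope $v^{(k)}-v^{(k+1)}=\tau g^{(k)}$.
Its value at $\theta^{(k+1)}$ is $-D_k(\theta^{(k+1)})\leq-\frac1{2\delta}\norm{\Delta}^2$, by \eqref{eq:lower}.
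Evaluating it at $\theta^*$ therefore gives
\begin{align}\label{eq:pathwise}
D_{k+1}(\theta^*)-D_k(\theta^*)+\tau\langle g^{(k)},\theta^{(k)}-\theta^*\rangle
\leq-\tau\langle g^{(k)},\Delta\rangle-\frac{1}{2\delta}\norm{\Delta}^2 .
\end{align}
Since $\omega^{(k)}$ is independent of $\theta^{(k)}$, we have $\E[g^{(k)}\mid\theta^{(k)}]=\nabla\Loss(\theta^{(k)})$ and
\begin{align}\label{eq:gbound}
\norm{g^{(k)}}_{L^2}\leq\norm{g^{(k)}-\nabla\Loss(\theta^{(k)})}_{L^2}+\norm{\nabla\Loss(\theta^{(k)})}_{L^2}\leq\sigma+Lr_k .
\end{align}
The right hand side of \eqref{eq:pathwise} is at most $\frac12\delta\tau^2\norm{g^{(k)}}^2$, so $d_k<\infty$ implies $d_{k+1}<\infty$.
As $d_0<\infty$, all $d_k$ are finite, and with them $r_k$, $s_k$, and $a_k$.

Taking expectations in \eqref{eq:pathwise} and using the Cauchy--Schwarz inequality with \eqref{eq:gbound} gives \eqref{eq:key}.
The maximum of its right hand side over $s_k$ is $\frac12\delta\tau^2(\sigma+Lr_k)^2$, which gives \eqref{eq:keymax}.
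\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
By \eqref{eq:monotone} we have $a_k\geq\mu r_k^2$.

\textbf{Item 1:}
Put $t:=Ls_k/\mu\geq s_k$.
The step size bound gives $\frac{1}{2\delta}s_k^2\geq\mu\tau t^2$, so \eqref{eq:key} yields
\begin{align*}
d_{k+1}-d_k+\mu\tau\,(r_k^2-r_kt+t^2)\leq\sigma\tau s_k\leq\frac\sigma2(\tau^2+s_k^2).
\end{align*}
This implies \eqref{eq:decay}, because $r_{k+1}\leq r_k+s_k\leq r_k+t$ and thus
\begin{align*}
r_k^2-r_kt+t^2=\tfrac14(r_k+t)^2+\tfrac34(r_k-t)^2\geq\tfrac14r_{k+1}^2 .
\end{align*}

\textbf{Item 2:}
Since $\delta\tau L^2\leq\mu/2$, inequality \eqref{eq:keymax} yields
\begin{align}\label{eq:drift}
d_{k+1}-d_k\leq-\tau^{(k)}\left(\frac\mu2r_k^2-\delta\sigma^2\tau^{(k)}\right).
\end{align}
If $\liminf_k r_k>0$, the bracket eventually exceeds a positive constant.
Then $\sum_k\tau^{(k)}=\infty$ forces $d_k\to-\infty$, contradicting $d_k\geq0$.
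\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bregman}]
\textbf{Item 1:}
Assumption~\ref{ass:nu} and $\Loss(\theta^*)\leq\Loss(\theta^{(k)})$ give $a_k\geq\nu d_k$.
Inserting this and $r_k^2\leq2\delta d_k$ into \eqref{eq:keymax} gives \eqref{eq:recursion}.

\textbf{Items 2 and 3:}
Let $\eps>0$, and suppose that $\sum_k\tau^{(k)}=\infty$ and that
\begin{align*}
\tau^{(k)}\leq\min\left\{\frac{\nu}{4\delta^2L^2},\frac{\nu\eps}{2\delta\sigma^2},\frac2\nu\right\}
\end{align*}
from some index $m$ on.
For $k\geq m$, \eqref{eq:recursion} gives $d_{k+1}-\eps\leq(1-\frac\nu2\tau^{(k)})(d_k-\eps)$, where the first factor is non-negative. Hence
\begin{align*}
d_n-\eps\leq d_m\exp\left(-\frac\nu2\sum_{k=m}^{n-1}\tau^{(k)}\right)\longrightarrow0,\qquad n\to\infty .
\end{align*}
This proves Item 2.
If $\tau^{(k)}\to0$, it applies to every $\eps>0$, which proves Item 3.
\end{proof}

\section{Proofs from Section~\ref{sec:complements}}\label{app:more}

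\begin{proof}[Proof of Corollary~\ref{cor:whole}]
Summing \eqref{eq:drift} shows that $\sum_j\tau^{(j)}r_j^2<\infty$ and that
\begin{align}\label{eq:tail}
\limsup_{n\to\infty}d_n\leq d_k+\delta\sigma^2\sum_{j\geq k}(\tau^{(j)})^2\qquad\text{for every }k.
\end{align}
Fix $\eps>0$ and an index $m$.
A proper, convex, lower semicontinuous function is the supremum of its continuous affine minorants \citep{bauschke2011}.
So there is $w\in\Theta$ with $J_\delta(\theta)\geq J_\delta(\theta^*)-\eps+\langle w,\theta-\theta^*\rangle$ for all $\theta$. It follows that
\begin{align}\label{eq:minorant}
d_k\leq\eps+\E\left[\langle v^{(k)}-w,\theta^{(k)}-\theta^*\rangle\right]\leq\eps+r_k\norm{v^{(k)}-w}_{L^2}.
\end{align}
For $k\geq m$ we have $v^{(k)}=v^{(m)}-\sum_{j=m}^{k-1}\tau^{(j)}g^{(j)}$.
The errors $g^{(j)}-\nabla\Loss(\theta^{(j)})$ are martingale differences and thus orthogonal in $L^2$, so
\begin{align*}
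\norm{v^{(k)}-w}_{L^2}\leq M+L\sum_{j=m}^{k-1}\tau^{(j)}r_j,\qquad
M:=\norm{v^{(m)}-w}_{L^2}+\sigma\Big(\sum_{j\geq0}(\tau^{(j)})^2\Big)^{1/2}.
\end{align*}
Here $M<\infty$ by \eqref{eq:gbound}.

Given $\eta>0$, let $k\geq m$ be the first index with $r_k\leq\eta$, which exists by Theorem~\ref{thm:norm}.
Then $r_k\leq r_j$ for $m\leq j<k$, and \eqref{eq:tail} and \eqref{eq:minorant} give
\begin{align*}
\limsup_{n\to\infty}d_n\leq\eps+M\eta+\sum_{j\geq m}\left(L\tau^{(j)}r_j^2+\delta\sigma^2(\tau^{(j)})^2\right).
\end{align*}
Letting first $\eta\to0$, then $m\to\infty$, and then $\eps\to0$ shows $d_n\to0$.
Finally, $r_n^2\leq2\delta d_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Put $\xi:=g^{(k)}-\nabla\Loss(\theta^{(k)})$.
Integrating the Lipschitz gradient along the step gives
\begin{align*}
\Loss(\theta^{(k+1)})-\Loss(\theta^{(k)})\leq\langle g^{(k)}-\xi,\Delta\rangle+\frac L2\norm{\Delta}^2.
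\end{align*}
Since $-\tau\langle g^{(k)},\Delta\rangle=D^{\mathrm{sym}}_k+\frac1\delta\norm{\Delta}^2$ and $\frac L2\leq\frac{1-c}{\delta\tau}$, we obtain
\begin{align*}
\Loss(\theta^{(k+1)})-\Loss(\theta^{(k)})+\frac1\tau D^{\mathrm{sym}}_k+\frac{c}{2\delta\tau}\norm{\Delta}^2
\leq-\langle\xi,\Delta\rangle-\frac{c}{2\delta\tau}\norm{\Delta}^2
\leq\frac{\delta\tau}{2c}\norm{\xi}^2 .
\end{align*}
Move $\Loss(\theta^{(k)})$ to the right hand side, take expectations, and use Assumption~\ref{ass:var}.
\end{proof}

\end{document}
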